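# A Convex Mean-Field Control Problem with No Computable Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic programming principle (DPP) of Gu, Guo, Wei and Xu reduces a mean-field control (MFC) to maximizing an integrated Q (IQ) function at every step. In their two-state example this yields an optimal control in closed form. We show that on larger finite state spaces there need not be any computable optimal control. We construct one time-homogeneous MFC with two actions, rational data and the concave reward of that example. Its transition probabilities are nearly uniform and independent of the mean field. From one rational initial distribution, an oracle computes an optimal control if and only if it computes a complete consistent extension of Peano arithmetic. No model of this class is harder. Almost surely, the policy that a learning algorithm outputs at a designated state has upper average distance at least $1/2$ from each of these optimal controls, which is no better than a fair coin. The IQ function and $\varepsilon$-optimal controls remain computable. Finally, for a population subject to a computable sequence of polyhedral constraints, we show that the obstruction occurs with three states and never with two.

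## 1 Introduction

**DPP and optimal controls.** For a finite discounted Markov decision problem (MDP) with rational data, the Bellman equation is a linear program. Its solution gives a stationary optimal control with a finite description.

Gu et al. (2023) extend the DPP to MFCs with learning by introducing the IQ function $Q(\mu,h)$ of a population distribution $\mu$ and a local policy $h$. Their verification theorem states that, for bounded rewards, maximizing $Q(\mu_t,\cdot)$ at each time gives an optimal control. Convergent approximation schemes for such lifted problems appear in Gu et al. (2021) and Carmona et al. (2023).

Gu et al. (2023) identify the optimal control in two cases. Without interaction, the IQ function is an integral of the classical Q function. With interaction, they solve an example with two states $\{L,H\}$, two actions, transitions independent of the mean field, and reward

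$$r(s,\mu)=\mathbf 1_{H}(s)-\mu(H)^2-\lambda\,\mathcal W_1(\mu,B). \tag{1.1}$$

Here $B$ is a target distribution. We ask how much of this solvability survives when the reward (1.1) is kept and the two-action transition kernel is arbitrary on a finite state space.

**Convex MFCs.** There are reasons to expect a positive answer. The problem is a convex program in the state-action frequencies, and its IQ function is computable. For computable $\mu$, the maximizers of $Q(\mu,\cdot)$ form an effectively closed convex set of finite dimension. Such a set always contains a computable point (Le Roux and Ziegler, 2008). Moreover, the past influences the future only through the finite vector $\mu_t$.

**Limits of the DPP.** Nevertheless, the answer is negative, and the difficulty can be determined exactly. An oracle has *PA degree* if it computes a complete consistent extension of Peano arithmetic.

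- There is a single model and a single rational initial distribution for which computing any optimal control requires PA degree (Theorem 3.1). The same model works for all discount factors and all $\lambda>0$. PA degree is needed even to approximate an optimal control with upper average error below $1/2$, and this constant is best possible.
- PA degree suffices for every model of the class with rational parameters (Theorem 3.2).
- Randomization and a population simulator do not help (Corollary 3.1).
- Under computable time-dependent polyhedral constraints, a feasible two-state population always has a computable feasible flow. A three-state population need not have one (Theorem 4.1).
- For $\lambda=0$, the scalar interaction $\mu(H)$ alone produces the obstruction, in a second model with periodic transitions (Theorem 5.1).

These results concern exact optimality from a specified initial distribution. They do not prevent the computation of $\varepsilon$-optimal controls. Our time-homogeneous models are large, and we do not try to minimize their size.

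**Relation to existing works.** The closest work treats MDPs as transformers of distributions (Akshay et al., 2018). Akshay et al. (2023) show that deciding whether a given distribution can be kept in a polytope is Positivity-hard. They also show that doing so may require infinite memory and randomization. The strategy in their example is given by an explicit formula.

Undecidability is known for partially observed MDPs (Madani et al., 2003), for stability of linear model predictive control (Löfberg, 2026), and for termination of linear constraint loops over the integers (arXiv:2612.20477 and arXiv:2612.41275). Lee et al. (2023) show that, for several optimization problems, optimizers cannot be computed from the problem data. All these results rule out one algorithm for a *family* of instances. They leave open that each instance has a computable solution. We rule out every algorithm on *one* instance with finitely many rational parameters. To our knowledge, no such result was known for MFCs or for distributional objectives in MDPs.

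Effectively closed convex sets without computable points exist in infinite dimension (Neumann, 2015). There, each undecided bit can have its own coordinate. Our main new step, Lemma 3.1, keeps unboundedly many undecided bits in *two* coordinates, although they are tested in an unpredictable order and the controller may mix arbitrarily.

Removing the time dependence then uses a counter machine simulation. This step is a tool, and it builds on the prime coding of Minsky (1967) and the convex hulls of unions of polytopes of Balas (1998). Placing discrete configurations on a parabola, so that they become extreme points, is an idea found in Monniaux (2019).

**Outline of the paper.** Section 2 sets up the framework. Section 3 gives the planar example, converts it into an MFC, and proves the matching lower and upper bounds. Section 4 returns to the example and shows that its dimension is minimal. Section 5 treats a scalar interaction.

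**Notations.**

- $\mathbb N=\{1,2,\dots\}$, and $\mathcal P(\mathcal S)$ is the probability simplex on a finite set $\mathcal S$.
- $\mathcal S$ carries the discrete metric, so $\mathcal W_1(\mu,B)=\sum_s (B(s)-\mu(s))_+$.
- A polytope is convex and compact. It is *rational* if its vertices are rational. Vertex and inequality descriptions are computable from each other.

## 2 The Mathematical Framework

### 2.1 Review: Computability and PA Degrees

An oracle $X\subseteq\mathbb N$ *computes* a sequence of real vectors if an algorithm with access to $X$, given $t$ and $k$, outputs the $t$-th vector with error at most $2^{-k}$. Sequences of rational numbers are coded exactly and may themselves serve as oracles.

Let $\varphi_e$ be the $e$-th partial computable function, and put

$$E_b=\{e\in\mathbb N:\varphi_e(e)=b\},\qquad b\in\{0,1\}.$$

These sets are disjoint, infinite and computably enumerable. A set *separates* them if it contains $E_1$ and misses $E_0$. A $\Pi^0_1$ *class* is a subset of $\{0,1\}^{\mathbb N}$ whose complement is a computably enumerable union of cylinders. We use the following classical facts (Jockusch and Soare, 1972; Downey and Hirschfeldt, 2010).

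**(F1)** An oracle has PA degree if and only if it computes a set separating $E_0$ and $E_1$. Such an oracle computes a member of every nonempty $\Pi^0_1$ class.

**(F2)** No computable set has PA degree. A sequence of independent fair coin flips has PA degree with probability zero.

**(F3)** Some oracles of PA degree do not compute the halting problem.

### 2.2 MFCs of Tracking Type

A *tracking model* consists of a finite state space $\mathcal S$, the action space $\{0,1\}$, a rational kernel $P(s,a)\in\mathcal P(\mathcal S)$, a set $H\subseteq\mathcal S$, and a rational $B\in\mathcal P(\mathcal S)$. Its reward is (1.1), with $\lambda\ge0$, and its discount factor is $\gamma\in(0,1)$.

A local policy is a vector $h\in[0,1]^{\mathcal S}$, where $h(s)$ is the probability of action $1$ at $s$. The flow and the integrated reward are

$$\mu_{t+1}=\Phi(\mu_t,h_t):=\sum_s\mu_t(s)\big[(1-h_t(s))P(s,0)+h_t(s)P(s,1)\big],$$

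$$\widehat r(\mu)=\mu(H)-\mu(H)^2-\lambda\mathcal W_1(\mu,B).$$

The flow is deterministic. Once $\mu_0$ is fixed, a feedback control therefore amounts to a sequence $\mathbf h=(h_t)_{t\ge0}$, which we call a *control*. Put

$$J(\mu_0,\mathbf h)=\sum_{t\ge0}\gamma^t\widehat r(\mu_t),\qquad v(\mu)=\sup_{\mathbf h}J(\mu,\mathbf h),\qquad Q(\mu,h)=\widehat r(\mu)+\gamma v(\Phi(\mu,h)).$$

By the DPP, $\mathbf h$ is optimal exactly when $h_t$ maximizes $Q(\mu_t,\cdot)$ for every $t$. The function $\widehat r$ is concave, and the dynamics are linear in the variables $\mu_t(s)$ and $\mu_t(s)h_t(s)$. Hence this is a convex program.

We will build tracking models from the following objects.

**Definition 2.1 (Chain).** A *chain of dimension $m$* consists of a rational point $y_0\in[0,1]^m$ and a computable sequence of rational polytopes $R_n\subseteq[0,1]^m\times[0,1]^m$, $n\in\mathbb N$. A *path* is an infinite sequence $(y_n)_{n\ge0}$ starting at $y_0$ with $(y_{n-1},y_n)\in R_n$ for all $n$. The chain is *homogeneous* if $R_n$ does not depend on $n$.

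## 3 Computing Optimal Controls for MFCs

### 3.1 Noncomputability: An Example

We want to force a number $g_e$ to be close to $b$ whenever $e\in E_b$. This number is chosen at time $e$, while the fact $e\in E_b$ may be discovered much later. The solution is to let the state record the *order* in which such facts will be discovered. Each discovery then confines the state to a small cap of a parabola, which is a convex constraint.

**Example 3.1.** A *letter* is a pair $(e,b)\in\mathbb N\times\{0,1\}$, and $e$ is its *index*. Let $W_n$ be the finite set of words whose letters have distinct indices, all at most $n$. These words have length at most $n$.

For any word $w$, let $w|n$ be the word obtained by deleting all letters of index greater than $n$. For $\tau\in W_n$, let $[\tau]\subseteq W_n$ be the set of words with prefix $\tau$. Then

$$\tau\in W_{n+1},\ w\in[\tau]\quad\Longrightarrow\quad w|n\in[\tau|n]. \tag{3.1}$$

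Fix a computable infinite word $\omega$ that lists every letter $(e,b)$ with $e\in E_b$ exactly once, and no other letter. Let $\sigma_n\in W_n$ be the restriction $(\cdot)|n$ of the first $n$ letters of $\omega$.

Define rational numbers

$$\varepsilon_1=\tfrac14,\qquad \delta_n=\frac{\varepsilon_n}{16n},\qquad \varepsilon_{n+1}=\tfrac12\varepsilon_n\delta_n^{2n}.$$

For $w=(e_1,b_1)\cdots(e_k,b_k)\in W_n$, put

$$\theta_n(w)=\sum_{j=1}^k(2e_j-b_j)\,\delta_n^{\,j},\qquad Y_n(w)=\big(\theta_n(w),\theta_n(w)^2\big).$$

Set $Y_0(\emptyset)=(0,0)$. Let $\chi_n(w)=1$ if $w$ contains $(n,1)$, and $\chi_n(w)=0$ otherwise. Finally, define

$$C_n=\operatorname{conv}\Big\{\big(Y_{n-1}(w|(n-1)),\;Y_n(w),\;\chi_n(w)\big):\ w\in[\sigma_n]\Big\}\subseteq\mathbb R^2\times\mathbb R^2\times\mathbb R .$$

This is a computable sequence of rational polytopes.

**Lemma 3.1 (Planar memory).** *We have $C_n\subseteq[0,1]^5$. There is a sequence with $y_0=(0,0)$ and*

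$$(y_{n-1},y_n,g_n)\in C_n\qquad\text{for all }n\in\mathbb N. \tag{3.2}$$

*Every sequence satisfying (3.2) has $|g_e-b|\le\varepsilon_e$ whenever $e\in E_b$.*

*Proof of Lemma 3.1.* For existence, note that $\omega|n$ belongs to $W_n$, has prefix $\sigma_n$, and restricts to $\omega|(n-1)$. So we may take $y_n=Y_n(\omega|n)$ and $g_n=\chi_n(\omega|n)$.

Next we construct affine functions that detect prefixes. Fix $n$ and write $\delta=\delta_n$. Distinct letters have distinct digits $2e-b\in\{1,\dots,2n\}$, and we pad words with the digit $0$. For every $k\ge0$,

$$\sum_{j>k}2n\delta^j\le4n\delta^{k+1}\le\tfrac12\delta^k .$$

In particular $\theta_n\in[0,1/2]$, so $C_n\subseteq[0,1]^5$.

Let $\tau\in W_n$ have length $k$. If $w\in[\tau]$, then $|\theta_n(w)-\theta_n(\tau)|\le4n\delta^{k+1}$. If $w\notin[\tau]$, the digits first differ at a position $j\le k$, so

$$|\theta_n(w)-\theta_n(\tau)|\ge\delta^j-\tfrac12\delta^j\ge\tfrac12\delta^k.$$

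Define the affine function

$$F_\tau(x_1,x_2)=4\delta^{-2k}\big(x_2-2\theta_n(\tau)x_1+\theta_n(\tau)^2\big).$$

It satisfies $F_\tau(Y_n(w))=4\delta^{-2k}(\theta_n(w)-\theta_n(\tau))^2$. Since $64n^2\delta^2\le\varepsilon_n/2$, we obtain

$$0\le F_\tau(Y_n(w))\le\frac{\varepsilon_n}{2}\ \ \text{for }w\in[\tau],\qquad 1\le F_\tau(Y_n(w))\le\delta_n^{-2n}\ \ \text{for }w\in W_n\setminus[\tau]. \tag{3.3}$$

Now suppose that (3.2) holds. For each $n$, choose a probability vector $\pi_n$ on $[\sigma_n]$ that represents $(y_{n-1},y_n,g_n)$. The point $y_n$ then has two representations, which may use different weights:

$$y_n=\sum_{w\in W_n}\pi_n(w)Y_n(w)=\sum_{w\in W_{n+1}}\pi_{n+1}(w)Y_n(w|n). \tag{3.4}$$

Fix $e\in E_b$. Choose $M\ge e$ such that $(e,b)$ is among the first $M$ letters of $\omega$, and put $\tau_n=\sigma_M|n$. We claim that

$$\pi_n\big(W_n\setminus[\tau_n]\big)\le\varepsilon_n,\qquad 1\le n\le M. \tag{3.5}$$

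For $n=M$ the left side is zero. Assume (3.5) for $n+1$. Apply $F_{\tau_n}$ to both representations in (3.4). By (3.1) and (3.3),

$$\pi_n\big(W_n\setminus[\tau_n]\big)\le F_{\tau_n}(y_n)\le\frac{\varepsilon_n}{2}+\delta_n^{-2n}\varepsilon_{n+1}=\varepsilon_n .$$

This proves (3.5) by backward induction.

Every $w\in[\tau_e]$ contains $(e,b)$ and hence does not contain $(e,1-b)$. Thus $\chi_e(w)=b$ on $[\tau_e]$, and (3.5) gives $|g_e-b|\le\varepsilon_e$. $\square$

### 3.2 From Time-Dependent to Homogeneous Chains

Example 3.1 uses infinitely many polytopes. We now replace them by one.

A *sweeping machine* has a finite set $\mathcal J$ of labelled states and maps $\alpha,\beta:\mathcal J\to\mathcal J$ and $\iota:\mathcal J\to\mathbb N\cup\{0\}$. It starts from $(j_0,1,0)$ and moves by

$$(j,k,l)\mapsto\begin{cases}(\alpha(j),\,k-1,\,l+\iota(j)),&k\ge1,\\ (\beta(j),\,l,\,0),&k=0.\end{cases}$$

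At each time it prints the label of its current state, which may be blank.

**Lemma 3.2.** *Let $a_1a_2\cdots$ be a computable infinite word over a finite alphabet. There is a sweeping machine that prints $a_i$ at time $t_i$, where $t_1<t_2<\cdots$, and prints blanks at all other times. Moreover, $t_{i+n}\ge c\,2^nt_i$ for some $c>0$ and all $i,n\in\mathbb N$.*

*Proof of Lemma 3.2.* Take a register machine that prints the word, starting from empty registers (Minsky, 1967). Its instructions are "increment", "decrement if positive and branch accordingly", and "print". Code the register contents as the exponents of distinct primes in one integer $k\ge1$. Let $\bar p$ be the largest of these primes.

A *sweep* leads from $(j,k,0)$ to some $(j',k',0)$ in $k+1$ steps. The following operations each take one sweep.

- A single state with $\iota=p$ multiplies $k$ by $p$.
- A cycle of $p$ states with $\iota=1$ preserves $k$ and lets $\beta$ branch on $k \bmod p$.
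- A cycle of $p$ states, with $\iota=1$ on the last state and $\iota=0$ on the others, replaces $k$ by $\lfloor k/p\rfloor$.
- A labelled state followed by a blank looping state, both with $\iota=1$, prints one letter and preserves $k$.

Each instruction therefore takes one or two sweeps. After every instruction, insert a further sweep that multiplies by a fixed prime $q>2\bar p$. This does not change the coded registers.

Let $k_i$ be the integer after $i$ instructions, and let $\vartheta_i$ be the time at which they are completed. Then $k_i\ge2k_{i-1}$. Instruction $i$ takes between $k_{i-1}$ and $Ck_{i-1}$ steps, for a constant $C$. Hence $k_{i-1}\le\vartheta_i\le2Ck_{i-1}$, which gives $\vartheta_{i+n}\ge2^n\vartheta_i/(2C)$. Each letter is printed at the first step of an instruction, so the claim follows. $\square$

**Proposition 3.1 (Removing time dependence).** *Consider a chain of dimension $m$ that has a path. There is a homogeneous chain that has a path, and a computable sequence $T_1<T_2<\cdots$ with $T_n/T_{n+1}\to0$, with the following property. For every path $(u_t)$ of the homogeneous chain, there is a path $(y_n)$ of the original chain such that the first $m$ coordinates of $u_{t+1}$ equal $y_n$ whenever $T_n\le t<T_{n+1}$.*

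*Proof of Proposition 3.1.*

*Step 1: finitely many instructions.* Use a data vector $\xi=(y,\bar y,z_1,z_2)\in[0,1]^{2m+2}$, initially $(y_0,y_0,0,0)$. Write $\zeta_0=1$ and $(\zeta_1,\dots,\zeta_{2m})=(\bar y,y)$. Each instruction $a$ below defines a rational polytope $D_a$ of pairs $(\xi,\xi')$ in the unit cube. Coordinates that are not mentioned stay unchanged.

| Instruction | Constraint |
|---|---|
| blank | no change |
| load | $\bar y'=y$, and $y'\in[0,1]^m$ is free |
| reset | $z_1'=z_2'=0$ |
| halve | $z_1'=z_1/2$ and $z_2'=z_2/2$ |
| add$(r,i)$, for $r\in\{1,2\}$ and $0\le i\le2m$ | $z_r'=z_r+\zeta_i/(4m+2)$ |
| test | $z_1\le z_2$ |

Every rational linear inequality in $(\bar y,y)$ can be written as $\sum_iA_{1i}\zeta_i\le\sum_iA_{2i}\zeta_i$, with integers $0\le A_{ri}<2^L$. To check it, first reset. Then go through the $L$ binary positions, starting from the least significant. At each position, halve, and execute add$(r,i)$ for every $A_{ri}$ whose digit is $1$. Finally, test.

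Throughout this procedure $z_1,z_2\in[0,1]$. At the test,

$$z_r=\frac{2^{1-L}}{4m+2}\sum_iA_{ri}\zeta_i .$$

So these instructions can be executed if and only if the inequality holds.

Form an infinite word whose $n$-th block consists of a load, the checks of all inequalities of $R_n$, and $n$ further resets. The word is computable. The successive loaded values in its infinite executions are exactly the paths of the original chain.

Apply Lemma 3.2 to this word, and let $a(j)$ denote the label of state $j$. Let $T_n$ be the time of the $n$-th load. This sequence is computable, and $T_{n+1}\ge c2^nT_n$.

*Step 2: one polytope.* Put $\Lambda=\operatorname{diag}(2,4)$ and

$$\Delta=\{x\in\mathbb R^2:\ 0\le x_2\le x_1,\ \ 1-3x_1+2x_2\ge0\}.$$

This is the triangle with vertices $(0,0)$, $(1/3,0)$ and $(1,1)$. It contains $q_k=(2^{-k},4^{-k})$ for every integer $k\ge0$.

Let $u=(\xi,f,x,\tilde x)$, where $f\in[0,1]^{\mathcal J}$. We say that $u$ *represents* the configuration $(j,k,l)$ if $f$ is the unit vector $\mathbf e_j$, $x=q_k$ and $\tilde x=q_l$.

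For each $j\in\mathcal J$, define two polytopes of pairs $(u,u')$. Both require $f=\mathbf e_j$, $(\xi,\xi')\in D_{a(j)}$ and $x,\tilde x,x',\tilde x'\in\Delta$. In addition,

$$G_j^0:\quad f'=\mathbf e_{\alpha(j)},\quad x'=\Lambda x,\quad \tilde x'=\Lambda^{-\iota(j)}\tilde x;$$

$$G_j^1:\quad f'=\mathbf e_{\beta(j)},\quad x=(1,1),\quad x'=\tilde x,\quad \tilde x'=(1,1).$$

Let $\Gamma$ be the convex hull of the union of all these polytopes. Let $u_0$ represent $(j_0,1,0)$ and carry the initial data. Every infinite execution of the word gives a path of $\Gamma$ from $u_0$.

*Step 3: convexification adds no paths.* Let $(u_t)$ be any path of $\Gamma$. Write each pair $(u_t,u_{t+1})$ as a convex combination with at most one point from each polytope $G_j^0,G_j^1$. Let $\rho_t$ be the total weight on the polytopes $G_j^1$. Denoting the $x$-component of $u_t$ by $x(t)$, we have

$$x(t+1)=\Lambda x(t)+\rho_t\big(w(t)-(2,4)\big)\qquad\text{for some }w(t)\in\Delta. \tag{3.6}$$

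Suppose that $u_t$ represents $(j,k,l)$. Since $\mathbf e_j$ is a vertex of the simplex, only $G_j^0$ and $G_j^1$ have positive weight at time $t$.

If $k=0$, then $x_1(t)=1$. Every point of $G_j^0$ has $x_1\le1/2$, so $\rho_t=1$.

If $k\ge1$, iterate (3.6) $k$ times and use $\Lambda^kq_k=(1,1)$. The last inequality defining $\Delta$, applied to $x(t+k)$, gives

$$0\le\sum_{i=0}^{k-1}\rho_{t+i}\,2^{k-1-i}\Big[-3\big(w_1(t+i)-2\big)+2^{k-i}\big(w_2(t+i)-4\big)\Big].$$

Since $2^{k-i}\ge2$ and $0\le w_2\le w_1\le1$, each bracket is at most $-3w_1+2w_2-2\le-2$. Hence $\rho_t=0$.

In both cases, $u_{t+1}$ represents the next configuration of the machine and $(\xi_t,\xi_{t+1})\in D_{a(j)}$. By induction, the path executes the word. Step 1 now gives the result. $\square$

### 3.3 PA Degree: Necessary for Optimal Control

We can now state and prove the main result.

**Theorem 3.1 (Lower bound).** *For every $\eta\in(0,1)$ there are a tracking model, a rational distribution $\mu^*$ and a state $s^*$ such that*

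$$\frac{1-\eta}{|\mathcal S|}\le P(s,a)(s')\le\frac{1+\eta}{|\mathcal S|}\qquad\text{for all }s,a,s',$$

*and the following hold for all $\gamma\in(0,1)$ and $\lambda>0$.*

1. *The set of optimal controls from $\mu^*$ is nonempty and does not depend on $\gamma$ or $\lambda$.*
2. *Let $(p_t)$ be a sequence of rationals in $[0,1]$. If some optimal control $\mathbf h$ from $\mu^*$ satisfies*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\big|p_t-h_t(s^*)\big|<\frac12, \tag{3.7}$$
*then $(p_t)$ has PA degree.*
3. *Every oracle that computes an optimal control from $\mu^*$, or the flow of such a control, has PA degree.*

The constant in (3.7) cannot be increased, because $p_t\equiv1/2$ has error at most $1/2$ at every time.

*Proof of Theorem 3.1.*

*Step 1: linear equations.* Regard Example 3.1 as a chain of dimension three, with state $(y_n,g_n)$ and $g_0=0$. Apply Proposition 3.1, and write the resulting polytope as a system of inequalities $L_k(u,u')\ge0$, $1\le k\le K$, on the unit cube. Scale them so that $|L_k|\le1$ on the cube.

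Append $K$ slack coordinates in $[0,1]$, initially zero. Replace the $k$-th inequality by the equation stating that $L_k(u,u')$ equals the $k$-th slack coordinate of $u'$. We obtain a rational $u_0\in[0,1]^d$ and rational affine functions

$$\ell_k(u,u')=c_k+\sum_{i=1}^db_{ki}\,u(i)+\sum_{i=1}^db'_{ki}\,u'(i).$$

The system

$$u_{t+1}\in[0,1]^d,\qquad \ell_k(u_t,u_{t+1})=0\qquad(t\ge0,\ 1\le k\le K) \tag{3.8}$$

has a solution. By Proposition 3.1 and Lemma 3.1, every solution satisfies

$$u_{t+1}(3)=g_n\ \text{ for }T_n\le t<T_{n+1},\qquad |g_n-b|\le\varepsilon_n\ \text{ for }n\in E_b, \tag{3.9}$$

for some numbers $g_n$.

*Step 2: the model.* The state space contains states $\mathrm{ctl}_i$, $\mathrm{mem}_i^+$ and $\mathrm{mem}_i^-$ for $i\le d$, and states $\mathrm{chk}_k^+$ and $\mathrm{chk}_k^-$ for $k\le K$. It also contains a set $H$ of $3d+2K$ further states. Thus $N:=|\mathcal S|=2|H|$.

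Choose a rational $\kappa\in(0,\eta/N^2]$, and define

$$\psi_k(s,a)=c_k+\frac1{2\kappa}\sum_ib_{ki}\big(\mathbf 1_{\{s=\mathrm{mem}_i^+\}}-\mathbf 1_{\{s=\mathrm{mem}_i^-\}}\big)+N\sum_ib'_{ki}\mathbf 1_{\{s=\mathrm{ctl}_i,\ a=1\}}.$$

Choose a rational $\kappa'>0$ with $\kappa'|\psi_k|\le\eta/N$ for all $k$. Set

$$P(s,a)(\mathrm{mem}_i^\pm)=\frac1N\pm\kappa N\,\mathbf 1_{\{s=\mathrm{ctl}_i,\ a=1\}},\qquad P(s,a)(\mathrm{chk}_k^\pm)=\frac1N\pm\kappa'\psi_k(s,a).$$

All other transition probabilities are $1/N$. Each row sums to one and satisfies the stated bounds.

The target $B$ gives mass $1/N$ to each state $\mathrm{chk}_k^\pm$ and spreads its remaining mass uniformly over $H$. In particular, $B(s)\ge1/N$ on $H$.

Let $\mu^*(\mathrm{mem}_i^\pm)=1/N\pm\kappa u_0(i)$, and let $\mu^*(s)=1/N$ at all other states. Put $s^*=\mathrm{ctl}_3$.

*Step 3: the optimal controls.* Given any control, define $u_{t+1}(i)=h_t(\mathrm{ctl}_i)$. The states $\mathrm{ctl}_i$ and the states of $H$ have mass $1/N$ at all times. Consequently,

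$$\mu_t(\mathrm{mem}_i^\pm)=\frac1N\pm\kappa u_t(i),\qquad \mu_{t+1}(\mathrm{chk}_k^\pm)=\frac1N\pm\kappa'\ell_k(u_t,u_{t+1}). \tag{3.10}$$

Hence $\mu_{t+1}(H)=1/2$, and

$$\widehat r(\mu_{t+1})=\frac14-\frac{3d\lambda}{N}-\lambda\kappa'\sum_{k=1}^K\big|\ell_k(u_t,u_{t+1})\big|.$$

Since (3.8) has a solution, a control is optimal if and only if $(u_t)$ solves (3.8). This proves part 1.

*Step 4: decoding.* Suppose that (3.7) holds. Let $\bar p_n$ be the average of $p_t$ over $T_n\le t<T_{n+1}$. On this interval $h_t(s^*)=g_n$, by (3.9). Therefore

$$|\bar p_n-g_n|\le\frac{T_{n+1}}{T_{n+1}-T_n}\cdot\frac1{T_{n+1}}\sum_{t<T_{n+1}}|p_t-h_t(s^*)|.$$

Since $T_n/T_{n+1}\to0$, it follows that $\limsup_n|\bar p_n-g_n|<1/2$.

We also have $\varepsilon_n\to0$. For all large $n$, (3.9) thus gives $\bar p_n>1/2$ if $n\in E_1$, and $\bar p_n<1/2$ if $n\in E_0$. So a finite modification of the set $\{n:\bar p_n>1/2\}$ separates $E_0$ and $E_1$. This set is computable from $(p_t)$, and (F1) proves part 2.

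An oracle that computes an optimal control computes rationals $p_t\in[0,1]$ within $1/4$ of $h_t(s^*)$. By (3.10), so does an oracle that computes its flow. Part 3 now follows from part 2. $\square$

### 3.4 PA Degree: Sufficient for Optimal Control

The lower bound is exact.

**Theorem 3.2 (Upper bound).** *Consider any tracking model, with rational $\gamma\in(0,1)$, rational $\lambda\ge0$ and a rational initial distribution $\mu$.*

1. *The IQ function is computable. An $\varepsilon$-optimal control is computable from any rational $\varepsilon>0$.*
2. *Every oracle of PA degree computes an optimal control from $\mu$.*

*Proof of Theorem 3.2.* The sum of the first $T$ terms of $J$ is a computable function of $\mu$ and of finitely many coordinates of $\mathbf h$. It has a computable Lipschitz bound. It differs from $J$ by at most $(1+\lambda)\gamma^T/(1-\gamma)$. A finite grid search therefore computes $v$, and hence $Q$, to any accuracy. It also produces an $\varepsilon$-optimal control. This proves part 1.

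The same estimate shows that $J(\mu,\cdot)$ is continuous on the compact space of controls, so the supremum is attained. Let $Z\in\{0,1\}^{\mathbb N}$ list the binary digits of all the numbers $h_t(s)$. This defines a computable surjection $Z\mapsto\mathbf h(Z)$ onto the controls.

If $J(\mu,\mathbf h(Z))<v(\mu)$, a finite computation using finitely many digits of $Z$ confirms it. Hence the sequences $Z$ that code optimal controls form a nonempty $\Pi^0_1$ class. Part 2 follows from (F1). $\square$

**Remark 3.1.** In the model of Theorem 3.1, an oracle therefore computes an optimal control from $\mu^*$ if and only if it has PA degree. Any one of these optimal controls can be used as an oracle to solve every rational tracking model. By (F3), the lower bound cannot be raised to the halting problem.

### 3.5 Learning the IQ Function vs Learning an Optimal Control

By a *learning algorithm* we mean a program that outputs rational local policies $\widehat h_0,\widehat h_1,\dots$. It may flip coins, sample transitions, and query the population simulator $(\mu,h)\mapsto(\Phi(\mu,h),\widehat r(\mu))$ at rational inputs. It may even be given the model. This covers the discretized Q-learning of Gu et al. (2023), followed by a greedy choice, with any computable schedule for refining the grids and increasing the number of iterations.

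**Corollary 3.1.** *Run any learning algorithm on the model of Theorem 3.1, with rational $\gamma$ and rational $\lambda>0$. With probability one, if it outputs an infinite sequence, then every optimal control $\mathbf h$ from $\mu^*$ satisfies*

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\big|\widehat h_t(s^*)-h_t(s^*)\big|\ge\frac12 .$$

*Proof of Corollary 3.1.* The simulator is computable, and samples from rational distributions can be generated by coin flips. So the output is computable from a sequence of fair coin flips. If the inequality fails for some optimal control, that sequence has PA degree by Theorem 3.1. By (F2), this event has probability zero. $\square$

Thus, although the IQ function can be computed to any precision, its successive maximizers cannot. In particular, every stationary maximizer $\pi^*(\mu)\in\arg\max_hQ(\mu,h)$, as used in the verification theorem of Gu et al. (2023), generates a noncomputable flow from $\mu^*$.

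## 4 Example 3.1 Revisited

Example 3.1 carries two real numbers from one time to the next. We show that one number is never enough.

**Theorem 4.1 (The critical dimension).**

1. *Every chain of dimension one that has a path has a computable path.*
2. *There is a chain of dimension two that has a path, and for which every oracle computing a path has PA degree.*

*Proof of Theorem 4.1.* We begin with part 2. Let $R_n$ be the projection of $C_n$ onto its first four coordinates. On $R_n$, the function $\min\{g:(y,y',g)\in C_n\}$ is the maximum of finitely many rational affine functions, which are computable from $n$. From any path we can therefore compute numbers $g_n$ satisfying (3.2), with error at most $1/8$. Since $\varepsilon_n\le1/4$, rounding them gives a separating set by Lemma 3.1.

For part 1, let $I_n$ be the set of points reachable from $y_0$ at time $n$ by a finite path. For rational $x\in I_n$ and $M\ge n$, let $I_{n,M}(x)$ be the set reachable at time $M$ from $x$ at time $n$. These sets are rational intervals, possibly empty, and they are computable by linear programming.

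Call $(n,x)$ *dominant* if $I_{n,M}(x)=I_M$ for some $M\ge n$. The equality then holds for all larger $M$ as well. Dominant pairs can be computably enumerated, together with witnesses $M$.

*Case 1: there are dominant pairs with arbitrarily large $n$.* Search for dominant pairs $(n_i,x_i)$ such that $n_{i+1}$ exceeds the witness for $(n_i,x_i)$. Then $x_{i+1}$ is reachable from $x_i$. Joining $y_0,x_1,x_2,\dots$ by rational finite paths gives a computable path.

In the remaining cases, there is an $n_0$ such that no pair with $n\ge n_0$ is dominant. Let $X_n$ be the set of values taken at time $n$ by infinite paths. By compactness, $X_n$ is the intersection of a decreasing sequence of rational intervals, computable uniformly in $n$.

*Case 2: $X_n$ is a single point for all $n\ge n_0$.* These points are computable uniformly in $n$, by waiting until the intervals are short. Back substitution in Fourier–Motzkin elimination supplies computable values for the finitely many earlier times.

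*Case 3: $X_n$ has more than one point for some $n\ge n_0$.* Choose a rational $x\in X_n$, and write $U_M=I_{n,M}(x)$. For every $M\ge n$, this is a nonempty proper subinterval of $I_M$.

Fix $M$, and choose a finite path $(y'_i)$ from $y_0$ that ends in $I_M\setminus U_M$. Choose a finite path $(y''_i)_{n\le i\le M}$ from $x$ that ends at the endpoint of $U_M$ nearest to $y'_M$. We claim that every $y''_i$ is an endpoint of $U_i$.

Suppose that $y''_i$ is interior to $U_i$. For small $\epsilon>0$, the combination $(1-\epsilon)y''+\epsilon y'$ is a finite path on the times $i,\dots,M$. It starts in $U_i$ and ends outside $U_M$. This contradicts the definition of $U_M$ and proves the claim.

Consider the computable layered graph whose vertices at time $M\ge n$ are the endpoints of $U_M$, with edges given by the polytopes $R_M$. Let $V_M$ be the set of vertices at time $M$ that are reachable from $x$ in this graph. By the claim, $1\le|V_M|\le2$.

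If, for arbitrarily large $M$, some vertex of $V_M$ reaches all of $V_{M'}$ for some $M'\ge M$, then the search of Case 1 gives a computable path in the graph.

Otherwise, for all large $M$, we have $|V_M|=2$, and no vertex of $V_M$ has both vertices of $V_{M+1}$ as successors. Every vertex of $V_{M+1}$ has a predecessor in $V_M$. So the edges between these two sets form a perfect matching. Following the matchings gives a computable path in the graph.

In either situation, we prepend a rational finite path from $y_0$ to $x$. $\square$

**Remark 4.1.** The simplex $\mathcal P(\mathcal S)$ is a segment for two states and a triangle for three. The points $Y_n(w)$ lie in the triangle $\{x\ge0:\ x_1+x_2\le1\}$.

Let each agent's action be its next state, so that $\mu_{t+1}$ is the action distribution $\nu_t$. Use the concave time-dependent reward $-\operatorname{dist}((\mu_t,\nu_t),R_{t+1})$. When the chain has a path, the optimal flows are exactly its paths. Among these problems, Theorem 4.1 places the boundary between two and three states.

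## 5 Additional Example

Theorem 3.1 uses the Wasserstein term of (1.1). The quadratic term alone has the same effect, although it depends on the population through only one number.

**Theorem 5.1 (Scalar interaction).** *There are a tracking model with $\lambda=0$, a rational initial distribution, a state $s^\dagger$ and an integer $K$ with the following property. For every $\gamma\in(0,1)$, the three conclusions of Theorem 3.1 hold, with $h_t(s^*)$ in (3.7) replaced by $h_{tK}(s^\dagger)$.*

*Proof of Theorem 5.1.* We slow down the model of Theorem 3.1 and check one equation at a time.

Use the state space $\mathcal S\times\{1,\dots,K\}$. For $k<K$, both actions send $(s,k)$ to $(s,k+1)$. From $(s,K)$, action $a$ leads to $(s',1)$ with $s'\sim P(s,a)$. Start from $\mu^*\otimes\delta_K$, and put $s^\dagger=(s^*,K)$.

Let $H^\circ$ be $H$ with one state removed, and define

$$H'=\{(s,k):\ s\in H^\circ\cup\{\mathrm{chk}_k^+\}\}.$$

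Use the reward (1.1) with $H'$ in place of $H$ and with $\lambda=0$.

Only the local policies at times $tK$ and at states $(s,K)$ affect the flow. They define a control of the original model, with associated sequence $(u_t)$. By (3.10), at time $tK+k$, where $1\le k\le K$, the set $H'$ has mass

$$\frac12+\kappa'\ell_k(u_t,u_{t+1}).$$

The integrated reward at that time is

$$\frac14-\big(\kappa'\ell_k(u_t,u_{t+1})\big)^2 .$$

So a control is again optimal if and only if $(u_t)$ solves (3.8). Step 4 of the proof of Theorem 3.1 applies along the times $tK$. $\square$
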